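# Counting Fusion Diagram Templates under a Spin Cutoff with a Quantum Steinitz Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion blocks build rotation-equivariant maps from a list of coupling trees, or templates, whose internal spins are truncated in practice. We determine how long this list must be. Consider multilinear maps with $n$ legs of spin at most $L$, output included, and a cutoff $K\ge C_0L$, where $C_0$ is a very large absolute constant. Up to a constant factor, $\exp(\Omega(nL^2/K^2))$ tree templates are necessary to span all equivariant maps. Conversely, $O(n\log(2L+1))\exp(O(nL^2/K^2))$ random left-nested templates suffice. The same exponent governs the worst-case size of the weights. For fixed $L$, polynomially many templates therefore suffice exactly when $K=\Omega(\sqrt{n/\log n})$, whereas a single template needs $K$ of order $n$. The upper bound rests on a quantum version of the Steinitz rearrangement lemma: in every singlet state, a uniformly random ordering of the legs keeps all partial spins at most $K$ with probability at least $\exp(-O(nL^2/K^2))$.

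## Introduction

Many rotation-equivariant networks for molecules obtain their nonlinearity from Clebsch–Gordan (CG) products. The cost of a product grows quickly with the spins involved, so implementations discard spins above a cutoff. Universality theorems, on the other hand, commonly let the spins grow with the degree of the target function.

Li, Pengmei, Zheng, Thiede, Liu and Kondor [1] organize iterated CG products as fusion diagrams, and form a fusion block from a preselected collection of them. Their universality proof uses Gordan's theorem and leaves the internal spins unrestricted, while their experiments use internal spins 0, 1 and 2. They also ask which diagrams span large parts of the exponentially large space of equivariant maps. Without a cutoff, any one tree shape spans this space. With a cutoff, different shapes span different subspaces, and the number of shapes becomes a resource.

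Earlier expressivity results do not address this resource. Dym and Maron [2] realize polynomials of degree $D$ on point clouds with spins up to $D$. Hordan et al. [3] use spins up to $\lfloor D/2\rfloor$ in a variant of MACE, and bound the degree needed for separation. Maennel et al. [4] and Zhang et al. [5] give spanning families without a uniform cutoff. Dym et al. [6] show that vector features separate point clouds, a statement about orbits that does not concern the span of multilinear maps. We know of no earlier bounds on the tradeoff between the cutoff and the number of shapes.

Convex geometry has studied a classical counterpart of the problem. The Steinitz lemma [7] orders any zero-sum family in the unit ball of $\mathbb R^3$ so that all partial sums are bounded by a constant. An equivariant map is a singlet state, hence a zero-sum family of angular momenta, and its internal spins are the lengths of partial sums. The classical lemma does not transfer directly, because the partial spins of different orders do not commute. Measuring all the directions at once adds noise of order $\sqrt{nL}$, which overwhelms any cutoff independent of $n$.

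In summary, we prove a Steinitz lemma for arbitrary singlet states, with a success probability that is optimal up to the constant in the exponent. It shows that random left-nested templates are as effective as the best tree templates, up to that constant and a factor $O(n\log(2L+1))$.

## Background

### Fusion diagrams and templates

Let $V_j$ be the spin-$j$ representation of SU(2). Throughout, $L$ is a positive integer and $j_1,\dots,j_n\le L$ are integer or half-integer spins. Equivariant multilinear maps $V_{j_1}\times\dots\times V_{j_{n-1}}\to V_{j_n}$ correspond to vectors in

$$\mathcal I=(V_{j_1}\otimes\dots\otimes V_{j_n})^{\mathrm{SU}(2)},$$

which carries the Hilbert–Schmidt norm.

A *template* is a rooted binary tree $\tau$ whose leaves are the $n$ legs. Labelling its vertices by admissible spins gives fusion diagrams. After normalization, the diagrams of one template form an orthonormal basis of $\mathcal I$. An order $\sigma$ of the legs defines the *left-nested* template, which couples one leg at a time.

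### Partial spins

For a set $A$ of legs, let $J_A=\sum_{a\in A}J_a$ be its angular momentum. Define the operator $s_A\ge0$ by $J_A^2=s_A(s_A+1)$. If $A(v)$ is the set of leaves below the vertex $v$, then

$$P_\tau^K=\prod_{v}\mathbf 1[s_{A(v)}\le K]$$

projects $\mathcal I$ onto the span of the diagrams of $\tau$ whose spins are all at most $K$. For an order $\sigma$, and $K\ge L$, this is

$$P_\sigma^K=\prod_{u=1}^n\mathbf 1[s_{\{\sigma(1),\dots,\sigma(u)\}}\le K].$$

For a unit vector $\psi$, the number $\langle\psi,P_\sigma^K\psi\rangle$ is the probability that all measured partial spins are at most $K$.

## Methods

We analyze the following choice of templates for the fusion block of [1].

> **Algorithm 1: Fusion block with random orders**
>
> 1. Draw $N$ independent uniformly random orders of the $n-1$ inputs, and put the output leg last.
> 2. For each order, form all normalized left-nested CG products whose intermediate spins are at most $K$.
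> 3. Return a linear combination of these products, with one weight per diagram.

If $f_i$ is the contribution of the $i$th template, then $\|f_i\|$ is the Euclidean norm of its weights. The ratio $\sum_i\|f_i\|/\|\sum_if_i\|$ measures the cancellation between templates.

Our analysis combines two methods. The discreteness of spin, together with exact recoupling, handles any number of legs, but costs $\exp(\mathrm{poly}(L))$ per leg. Coherent states cost only a constant per leg, but handle only about $\sqrt L$ legs at a time. A bounded number of coherent-state rounds divides the number of legs by a large power of $L$, after which exact recoupling is affordable. Applying the result to random blocks of about $K^2/L^2$ legs gives the optimal exponent.

## Results

Below, $c,C>0$ are absolute constants whose values may change, and $C_0$ is a fixed absolute constant. Proofs are in the Supplementary Material.

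### A quantum Steinitz lemma

**Theorem 1.** *Let $K\ge C_0L$. For a uniformly random order $\sigma$,*

$$\mathbb E_\sigma P_\sigma^K\ \ge\ \exp(-CnL^2/K^2)\qquad\text{as operators on }\mathcal I.$$

*If $C$ may depend on $L$, this holds for every $K\ge L$.*

### The number of templates

**Theorem 2.** *Let $K\ge C_0L$, and run Algorithm 1 with*

$$N\ge Cn\log(2L+1)\exp(CnL^2/K^2).$$

*With probability at least $1-(2L+1)^{-n}$, the following holds simultaneously for all external spins at most $L$. Every $f\in\mathcal I$ can be written as $f=\sum_{i=1}^Nf_i$, with $f_i$ in the range of $P_{\sigma_i}^K$ and*

$$\sum_i\|f_i\|\le C\exp(CnL^2/K^2)\,\|f\|.$$

*If $C$ may depend on $L$, this holds for every $K\ge2L$.*

**Theorem 3.** *Let $n\ge4$ be even, let all $j_a=L$, and let $K\ge L$.*

1. *Every template satisfies $\operatorname{rank}P_\tau^K\le C\exp(-cnL^2/K^2)\dim\mathcal I$.*
2. *There is a unit vector $f\in\mathcal I$ with $\|P_\tau^Kf\|^2\le C\exp(-cnL^2/K^2)$ for all templates at once. Any approximation $\|f-\sum_\tau f_\tau\|\le\frac12$, with $f_\tau$ in the range of $P^K_\tau$, therefore has $\sum_\tau\|f_\tau\|\ge c\exp(cnL^2/K^2)$.*

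Part 2 also shows that the exponent in Theorem 1 is optimal, even if the order or tree may depend on the state.

Let $N(n,L,K)$ be the least number of templates whose diagrams with cutoff $K$ span $\mathcal I$ for all external spins at most $L$. For odd $n$, we apply Theorem 3 after giving one leg spin zero.

**Corollary 4.** *For $n\ge4$ and $K\ge C_0L$,*

$$c\,e^{cnL^2/K^2}\ \le\ N(n,L,K)\ \le\ Cn\log(2L+1)\,e^{CnL^2/K^2}.$$

*For fixed $L$ and $n\to\infty$, the number $N(n,L,K)$ is polynomially bounded if and only if $K=\Omega(\sqrt{n/\log n})$. It is $e^{o(n)}$ if and only if $K\to\infty$.*

By comparison, every tree has a vertex with between $n/3$ and $2n/3$ leaves below it. A single template therefore needs $K\ge nL/3$.

## Discussion

These results answer the spanning question of [1] for tree diagrams, on an exponential scale. No tree covers more than a fraction $C\exp(-cnL^2/K^2)$ of the dimensions, and random left-nested trees attain this rate in every direction of $\mathcal I$. Every equivariant polynomial is a sum of restrictions of equivariant multilinear maps, so Theorem 2 is also a form of Gordan's theorem with a cutoff and controlled weights.

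A few loops do not remove the obstruction. Suppose a connected diagram has $g$ independent cycles and spins at most $K$, and choose a spanning tree. Each tree edge determines a cut of at most $g+1$ lines, so the diagram lies in the range of some $P_\tau^{(g+1)K}$, with $\tau$ depending only on the graph. Theorem 3 thus applies with $(g+1)K$ in place of $K$. The ring diagram of [1] has $g=1$.

The scope of the results is limited in three ways:

- They are asymptotic. Our value of $C_0$ exceeds $10^{100}$, and we make no numerical claim about three-body blocks.
- The lower bounds concern multilinear maps of distinct inputs. They count shapes and weights, and are not circuit lower bounds for networks that share intermediate results.
- We do not know whether the factor $n\log(2L+1)$ is needed for exact spanning. It matters when $K$ is near $L\sqrt n$ or larger.

## References

1. Z. Li, Z. Pengmei, H. Zheng, E. Thiede, J. Liu, R. Kondor. Unifying O(3) equivariant neural networks design with tensor-network formalism. arXiv:2211.07482.
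2. N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. arXiv:2010.02449.
3. S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
4. H. Maennel, O. T. Unke, K.-R. Müller. Complete and efficient covariants for 3D point configurations with application to learning molecular quantum properties. arXiv:2409.02730.
5. M. Zhang, C. Wang, H. Zhang, S. Dong, L. He. Constructing 3D rotational invariance and equivariance with symmetric tensor networks. arXiv:2508.12596.
6. N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.
7. E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme. *J. Reine Angew. Math.* 143 (1913).
8. I. Bárány. On the power of linear dependencies. In *Building Bridges*, Springer (2008).
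9. J. H. Grace, A. Young. *The Algebra of Invariants*. Cambridge (1903).
10. A. M. Garsia. Existence of almost everywhere convergent rearrangements for Fourier series of $L_2$ functions. *Ann. of Math.* 79 (1964).
11. I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41 (1981).
12. E. H. Lieb. The classical limit of quantum spin systems. *Comm. Math. Phys.* 31 (1973).
13. O. Marchal, J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.* 22 (2017).
14. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

# Supplementary Material

## 1 Overview of Partial Spin Measurements

We use three standard facts.

- **(F1)** If $A$ and $B$ are nested or disjoint, then $s_A$ and $s_B$ commute. Every $s_A$ preserves $\mathcal I$, and $s_A=s_{A^c}$ on $\mathcal I$.
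- **(F2)** For disjoint $A,B$, the joint eigenvalues of $s_A,s_B,s_{A\cup B}$ obey the triangle inequalities.
- **(F3)** The eigenspace $s_A=k$ of $\bigotimes_{a\in A}V_{j_a}$ is $V_k$ tensored with a multiplicity space. For sets that contain or avoid $A$, the legs of $A$ act as one leg of spin $k$.

By (F1), the spins of a family of pairwise nested or disjoint sets can be measured in any sequence with the same joint distribution. A state in $\mathcal I$ stays in $\mathcal I$ under these measurements. Probabilities below refer jointly to the outcomes and to our random choices, which never depend on the outcomes.

Let $p(n,L,K)$ be the largest $p\le1$ such that $\mathbb E_\sigma P_\sigma^K\ge p$ on $\mathcal I$ for all choices of $n$ spins at most $L$. Adding legs of spin zero changes nothing, so $p$ is nonincreasing in $n$. It is nondecreasing in $K$.

**Lemma 1.1.** *Let $n=mt$, and cut a uniformly random order into $m$ consecutive segments of length $t$. Suppose that for all spins at most $L$ and all states in $\mathcal I$, with probability at least $q$, every initial part of every segment has spin at most $L'$. Whole segments count as initial parts. Then*

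$$p(n,L,K+L')\ge q\,p(m,L',K).$$

*Proof.* Reveal the segments and their internal orders, and measure their initial parts. The order of the segments is still uniform. On success, (F3) turns the segments into $m$ legs of spin at most $L'$. With conditional probability at least $p(m,L',K)$, the union of the first $i$ segments then has spin at most $K$ for every $i$.

Let $\Gamma_\sigma$ project onto both successes, so that $\mathbb E\,\Gamma_\sigma\ge q\,p(m,L',K)$. Each prefix of $\sigma$ is the disjoint union of its first few segments and an initial part of the next. By (F2), the range of $\Gamma_\sigma$ lies in that of $P_\sigma^{K+L'}$. ∎

## 2 Proof of the Quantum Steinitz Lemma

### 2.1 Discreteness and Recoupling

A quadratic cutoff is easy to maintain, because a spin cannot increase by less than $\frac12$.

**Lemma 2.1.** $p(n,L,5L^2)\ge(4L+2)^{-n}$.

*Proof.* Suppose the current prefix $A$ has measured spin $s\le5L^2$. Append a uniformly random leg of $A^c$, and let $s'$ be the new spin. If $s\le5L^2-L$, then $s'\le5L^2$.

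Otherwise $s\ge2L(L+1)$. On $\mathcal I$ we have $\sum_{a\notin A}J_A\cdot J_a=-J_A^2\le0$, so

$$\mathbb E\,s'(s'+1)\le s(s+1)+L(L+1).$$

By convexity, $\mathbb E(s'-s)\le L(L+1)/(2s+1)\le\frac14$. The increment lies in $\frac12\mathbb Z$ and is at least $-L$. Hence $q=\Pr[s'\le s]$ satisfies $(1-q)/2-qL\le\frac14$, which gives $q\ge1/(4L+2)$. Multiply over the $n$ steps. ∎

To lower the cutoff, we recouple three legs at a time. The spanning part of the next lemma is a simple relative of Jordan's lemma on binary forms [9].

**Lemma 2.2.** *Let $M\ge1$, let $j_1,\dots,j_4\le M$, and suppose $2K\ge\max(j_1+j_2,\,j_3+j_4)$. On the spin-$j_4$ isotypic part of $V_{j_1}\otimes V_{j_2}\otimes V_{j_3}$,*

$$\mathbf 1[s_{13}\le K]+\mathbf 1[s_{23}\le K]\ge e^{-CM^6}.$$

*Proof.* Call the two projections $Q_1,Q_2$. Identify the multiplicity space with the invariant polynomials in four spinors of degrees $2j_1,\dots,2j_4$. By the first fundamental theorem, it is spanned by bracket monomials $\prod_{a<b}[ab]^{m_{ab}}$. The relation $[12][34]=[13][24]-[14][23]$ lets us assume $m_{12}m_{34}=0$.

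Brackets are invariant, so such a monomial is supported on

$$s_{13}\le j_1+j_3-m_{13}\qquad\text{and on}\qquad s_{23}\le j_2+j_3-m_{23}.$$

The two bounds add up to $j_1+j_2+m_{34}$. This equals $j_1+j_2$ if $m_{34}=0$, and $j_3+j_4$ if $m_{12}=0$. One of the bounds is therefore at most $K$. So the ranges of $Q_1$ and $Q_2$ span the isotypic part, and $Q_1+Q_2$ has no kernel there.

In the monomial basis of the triple tensor product, $4J_{13}^2$ and $4J_{23}^2$ are integer matrices of size at most $27M^3$. Each has at most $3M$ distinct eigenvalues, all integers in $[0,24M^2]$. By Lagrange interpolation, $D(Q_1+Q_2)$ is an integer matrix for some positive integer $D\le(24M^2)^{18M^2}$. Its nonzero eigenvalues lie in $(0,2D]$, and their product is a positive integer. Every nonzero eigenvalue of $Q_1+Q_2$ is thus at least $(2D)^{-27M^3}\ge e^{-CM^6}$. ∎

Given an order and a sign for each position, *fold* the order by listing the plus positions forwards and then the minus positions backwards. This device comes from Chobanyan's transference argument for vectors; see [8].

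**Proposition 2.3.** $p(n,L,L)\ge\exp(-CnL^{12})$.

*Proof.* Let $M\ge L$ and $K=(M+L)/2$. We first prove

$$p(n,L,K)\ge e^{-CnM^6}\,p(n,L,M).\tag{1}$$

Number the legs along a fixed order, and write $[u]=\{1,\dots,u\}$. For $\varepsilon\in\{\pm\}^t$ and $u\le t$, let $A_u^\pm$ consist of the legs in $[u]$ with the given sign. Define the projection

$$R_\varepsilon=\prod_{u\le t}\mathbf 1[s_{A_u^+}\le K]\,\mathbf 1[s_{A_u^-}\le K]\ \prod_{u>t}\mathbf 1[s_{[u]}\le M].$$

For $t<n$, put $Q_\pm=\mathbf 1[s_{A_t^\pm\cup\{t+1\}}\le K]$. By (F1), both commute with every factor of $R_\varepsilon$. Moreover $R_{(\varepsilon,\pm)}\ge R_\varepsilon Q_\pm$.

Decompose the range of $R_\varepsilon$ by the spins of $A_t^+$, $A_t^-$ and $[t+1]$. The first two add up to at most $2K$. The third, plus $j_{t+1}$, is at most $M+L=2K$. By (F3) and Lemma 2.2,

$$R_{(\varepsilon,+)}+R_{(\varepsilon,-)}\ge e^{-CM^6}R_\varepsilon.$$

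Iterating from $t=0$ gives $\sum_{\varepsilon\in\{\pm\}^n}R_\varepsilon\ge e^{-CnM^6}P^M_{\mathrm{id}}$.

The prefixes of the folded order are the sets $A_u^+$ and the complements of the sets $A_u^-$. On $\mathcal I$, therefore, $R_\varepsilon$ is the projection $P^K$ of that order. For fixed $\varepsilon$, folding a uniform order gives a uniform order. Averaging and dividing by $2^n$ proves (1).

Start from Lemma 2.1 and apply (1) along $M_i=L+(5L^2-L)2^{-i}$. After $O(\log 2L)$ steps we have $M_i<L+\frac12$, which is the same cutoff as $L$. The sum of $M_i^6$ over these steps is $O(L^{12})$. ∎

### 2.2 Random Blocks

The next lemma is a spin analogue of Garsia's maximal inequality for random rearrangements [10].

**Lemma 2.4.** *Consider $b$ legs of spin at most $L$ in a state of total spin $s$, and order them uniformly. Some initial part has spin greater than $K$ with probability at most $(s(s+1)+2bL^2)/K^2$.*

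*Proof.* Generate the order backwards, by deleting uniformly random legs. For any nonempty set $R$,

$$\mathbb E_{a\in R}J_{R\setminus a}^2=\Big(1-\frac2{|R|}\Big)J_R^2+\mathbb E_{a\in R}J_a^2\le J_R^2+2L^2.$$

Let $Y_u$ be the measured value of $J^2$ on the set remaining after $u$ deletions. Then $Y_u+2(b-u)L^2$ is a nonnegative supermartingale, and its maximal inequality gives the claim. ∎

**Lemma 2.5.** *Let $b\le n$ be powers of two. Partition $n$ legs of spin at most $L$ uniformly into blocks of size $b$. In every state of $\mathcal I$, with probability at least $2^{-n/b}$, all blocks have spin at most $20L\sqrt b$.*

*Proof.* Generate the partition by $n/b-1$ uniform bisections, starting from the whole set, whose spin is zero. Suppose a set $R$ of size $r$ has measured spin $s\le20L\sqrt r$. It suffices to show that, with probability at least $\frac12$, its halves $A,B$ both have spin at most $20L\sqrt{r/2}$.

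Write $J_A-J_B=\sum_a\varepsilon_aJ_a$. Since $\mathbb E\,\varepsilon_a\varepsilon_{a'}=-1/(r-1)$ for $a\ne a'$,

$$\mathbb E(J_A-J_B)^2=\frac{r\sum_aJ_a^2-J_R^2}{r-1}\le4rL^2.$$

The operator $(J_A-J_B)^2=2J_A^2+2J_B^2-J_R^2$ is a function of the measured spins $x,y,s$ of $A,B,R$. Its value is

$$\Delta^2=2x(x+1)+2y(y+1)-s(s+1),$$

and $\Delta\le L\sqrt{8r}$ with probability at least $\frac12$. From $s\le x+y$ we obtain $(x-y)^2\le\Delta^2$ and $(x+y)^2\le\Delta^2+s^2$. Hence

$$\max(x,y)\le s/2+\Delta\le(10+\sqrt8)L\sqrt r<20L\sqrt{r/2}.\qquad∎$$

### 2.3 Coherent States

We need a counting form of the classical Steinitz lemma. It uses the Bárány–Grinberg theorem [11]: any finite sequence in the unit ball of a $d$-dimensional normed space admits signs for which all signed partial sums have norm at most $2d$.

**Lemma 2.6.** *If $b$ vectors in the unit ball of $\mathbb R^3$ sum to zero, then at least $2^{-4b}\,b!$ of their orders have all partial sums of norm at most $28$.*

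*Proof.* Put $M_i=28(4/3)^i$ and $\ell_i=\lfloor M_i/14\rfloor\ge(4/3)^i$. Suppose an order has partial sums bounded by $M_i$, with $i\ge1$. Cut it into $\lceil b/\ell_i\rceil$ intervals of length at most $\ell_i$, and apply the Bárány–Grinberg theorem to their sums. This gives signs, constant on each interval, whose signed partial sums are all bounded by $7\ell_i\le M_i/2$.

Up to sign, each partial sum of the folded order is half the sum or difference of an original and a signed partial sum. It is therefore bounded by $\frac34M_i=M_{i-1}$.

Every order has partial sums bounded by $M_b\ge b$. Descending from $M_b$ to $M_0$ uses at most $\sum_{i=1}^b(b/\ell_i+1)\le4b$ signs. So a fixed set of at most $2^{4b}$ permutations of the positions contains, for each order, one that makes it good. The count follows. ∎

**Lemma 2.7.** *Let $b^2\le L$ and let $t$ divide $b$. Consider $b$ legs of spin at most $L$, in a state supported on total spin at most $S=20Lb/t$. Order them uniformly and cut the order into segments of length $t$. With probability at least $2^{-6b}$, every initial part of every segment has spin at most $300L$.*

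*Proof.* We use spin coherent states [12]. Let $|u\rangle\in V_j$ be a highest-weight unit vector along $u\in S^2$, so that $(2j+1)\int|u\rangle\langle u|\,du=1$. The map

$$(U\phi)(u_1,\dots,u_b)=\langle u_1,\dots,u_b|\phi\rangle$$

is an isometry into $L^2\big(\prod_a(2j_a+1)du_a\big)$. Put $X_a=(j_a+1)u_a$ and $X_A=\sum_{a\in A}X_a$.

In the state $|j,m\rangle$, the variable $(1+u^z)/2$ has law $\mathrm{Beta}(j+m+1,j-m+1)$. The law $\mathrm{Beta}(\alpha,\beta)$ is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ [13]. Thus $X^z$ has mean $m$ and variance proxy at most $(j+1)/2\le L$. By azimuthal integration, $U^*FU$ is diagonal in the product weight basis whenever $F$ depends only on $z$-coordinates. In particular $U^*X_a^zU=J_a^z$, and covariance gives $U^*X_aU=J_a$.

*Step 1: a large spin rarely looks short.* For every set $A$ of legs,

$$\big\|\mathbf 1[|X_A|\le260L]\;U\;\mathbf 1[s_A>300L]\big\|^2\le e^{-800b}.\tag{2}$$

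Indeed, $U^*\mathbf 1[|X_A|\le260L]U$ acts only on the legs in $A$ and commutes with their joint rotations. Its norm on the spin-$s$ component is therefore attained at a vector with $J_A^z=s$. In such a state, $X_A^z$ is a mixture of sums of independent variables, each sum having mean $s$ and variance proxy at most $bL$. For $s>300L$ this gives

$$\Pr[X_A^z\le260L]\le\exp\Big(-\frac{(40L)^2}{2bL}\Big)\le e^{-800b}.$$

*Step 2: many orders look good.* Let $\phi$ be the given unit vector. Under the density $|U\phi|^2$,

$$\mathbb E|X_{[b]}|^2=\langle\phi,J_{[b]}^2\phi\rangle+\sum_a(j_a+1)\le S(S+1)+2bL\le1.06\,S^2.$$

With probability at least $\frac12$, the mean $\bar X=X_{[b]}/b$ therefore satisfies $|\bar X|\le30L/t$.

The vectors $X_a-\bar X$ sum to zero and have norm at most $4L$. By Lemma 2.6, their partial sums are bounded by $112L$ for at least a fraction $2^{-4b}$ of the orders. In such an order, every interval $A$ of length at most $t$ has $|X_A|\le224L+30L$.

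Let $G_\sigma$ be the event that all $b$ initial parts of segments have $|X_A|\le260L$. We have shown that

$$\mathbb E_\sigma\|\mathbf 1_{G_\sigma}U\phi\|^2\ge2^{-4b-1}.$$

*Step 3: comparison.* Let $\Pi_\sigma=\Pi_1\cdots\Pi_b$ be the product of the commuting projections $\mathbf 1[s_A\le300L]$ over these initial parts. Since $1-\Pi_\sigma=\sum_i(1-\Pi_i)\Pi_1\cdots\Pi_{i-1}$, inequality (2) gives $\|\mathbf 1_{G_\sigma}U(1-\Pi_\sigma)\|\le be^{-400b}$. By the triangle inequality,

$$\big(\mathbb E_\sigma\|\Pi_\sigma\phi\|^2\big)^{1/2}\ge2^{-2b-1/2}-be^{-400b}\ge2^{-3b}.\qquad∎$$

*Remark.* Lemmas 2.4 and 2.7 are operator inequalities. They remain valid when the legs are entangled with others, and their bounds multiply over disjoint blocks.

### 2.4 The Optimal Exponent

**Proposition 2.8.** *With $C_1=3\cdot300^{48}$, we have $p(n,L,C_1L)\ge e^{-Cn}$.*

*Proof.* By padding with spin zero, assume that $n$ is a power of two. Let $t$ be the largest power of two with $t^4\le L$, and put $b=t^2$. Consider a power of two $n'$ and an integer $L'\ge L$.

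If $n'\le b$, Lemma 2.7 with a single segment gives

$$p(n',L',300L')\ge2^{-6n'}.\tag{3}$$

If $n'>b$, apply Lemma 2.5 with blocks of size $b$. Its bound $20L'\sqrt b$ equals $20L'b/t$, so Lemma 2.7 applies in each block. All initial parts of all segments then have spin at most $300L'$ with probability at least $2^{-n'/b}2^{-6n'}$. Lemma 1.1 gives, for every $K$,

$$p(n',L',K+300L')\ge2^{-7n'}\,p(n'/t,\,300L',\,K).\tag{4}$$

Starting from $(n,L)$, apply (4) until either (3) is available or 48 rounds have been made. In the first case, finish with (3). In the second case, the parameters have become

$$n'=n/t^{48}\le2^{48}n/L^{12},\qquad L'=300^{48}L.$$

Proposition 2.3 then gives $p(n',L',L')\ge\exp(-Cn'L'^{12})\ge e^{-Cn}$. In both cases the cutoffs add up to at most $C_1L$, and the probabilities multiply to at least $e^{-Cn}$. ∎

*Proof of Theorem 1.* Set $C_2=30(C_1+1)$ and $C_0=2C_2$. We prove the bound for all $K\ge C_2L$. Put $x=nL^2/K^2$. If $x\le\frac14$, Lemma 2.4 with $s=0$ gives $p(n,L,K)\ge1-2x\ge e^{-4x}$.

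Suppose $x>\frac14$, and pad $n$ to a power of two. Let $b$ be the largest power of four with $b\le n$ and $C_2L\sqrt b\le K$. Then $n/b\le C(1+x)\le Cx$. Put $L'=30L\sqrt b$.

By Lemma 2.5, all blocks of size $b$ have spin at most $20L\sqrt b$ with probability at least $2^{-n/b}$. Given this, Lemma 2.4 shows that a block has an initial part of spin greater than $L'$ with probability at most $422/900<\frac12$. Lemma 1.1 therefore applies with $q=4^{-n/b}$. Since $K\ge C_1L'+L'$, Proposition 2.8 gives

$$p(n,L,K)\ge4^{-n/b}\,p(n/b,L',C_1L')\ge e^{-Cn/b}\ge e^{-Cx}.$$

Finally, for $L\le K<C_2L$, Proposition 2.3 gives the same bound with a constant depending on $L$. ∎

## 3 Proof of the Spanning Theorem

*Proof of Theorem 2.* Given a uniform order $\sigma$, shift it cyclically to an order $\sigma'$ with the output leg last. Then $\sigma'$ is distributed as in Algorithm 1. Each prefix of $\sigma'$ is an interval of $\sigma$ or the complement of one, and each interval is a difference of two prefixes. By (F1) and (F2), $P_{\sigma'}^K\ge P_\sigma^{K/2}$ on $\mathcal I$. Hence

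$$\mathbb EP_{\sigma'}^K\ge p:=p(n,L,K/2)\ge\exp(-CnL^2/K^2).$$

We use the matrix Chernoff bound [14]. If $0\le Z_i\le1$ are independent random matrices of size $D$ with $\sum_i\mathbb EZ_i\ge\mu$, then $\sum_iZ_i\ge\mu/2$ except with probability at most $De^{-\mu/8}$.

There are $(2L+1)^n$ assignments of external spins, and each has $\dim\mathcal I\le(2L+1)^n$. For $N\ge24p^{-1}n\log(2L+1)$, a union bound shows that

$$F=\frac1N\sum_{i=1}^NP_{\sigma_i}^K\ge\frac p2$$

for all assignments, except with probability at most $(2L+1)^{-n}$.

Put $f_i=N^{-1}P_{\sigma_i}^KF^{-1}f$. Then $\sum_if_i=f$, and Cauchy–Schwarz gives

$$\sum_i\|f_i\|\le\langle f,F^{-1}f\rangle^{1/2}\le(2/p)^{1/2}\|f\|.\qquad∎$$

## 4 Proof of the Lower Bound

Let $d=2L+1$, and let $\varphi(\theta)=\sin(d\theta)/(d\sin\theta)$ be the normalized character of $V_L$. Define

$$h(b)=\int_{\mathrm{SU}(2)}|\varphi|^b=\frac4\pi\int_0^{\pi/2}|\varphi(\theta)|^b\sin^2\theta\,d\theta.$$

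For even $n$ we have $\dim\mathcal I=d^nh(n)$.

**Lemma 4.1.** *For $b\ge4$, we have $c\le d^3b^{3/2}h(b)\le C$.*

*Proof.* Put $x=d\theta/\pi$. For $x\ge1$ we have $|\varphi|\le1/(2x)$. For $x\le1$, write $\varphi=d^{-1}\sum_{m=-L}^L\cos(2m\theta)$ and use $\cos y\le1-2y^2/\pi^2$ on $[-\pi,\pi]$. This gives $0\le\varphi\le1-x^2/2$. In both ranges $|\varphi|\le(1+x^2)^{-1/2}$, so

$$|\varphi|^b\le(1+bx^2/4)^{-2}.$$

Integration gives the upper bound. For the lower bound, $\varphi\ge1-d^2\theta^2/2$ implies $\varphi^b\ge\frac12$ when $\theta\le1/(d\sqrt b)$. ∎

*Proof of Theorem 3.* By character orthogonality, $V_k$ occurs at most $(2k+1)d^bh(b)$ times in $V_L^{\otimes b}$. The subspace of spin at most $2K$ thus occupies at most the fraction

$$(4K+1)^3h(b)\le C\Big(\frac K{L\sqrt b}\Big)^3$$

of the dimensions. Choose an integer $b$ with $4\le b\le CK^2/L^2$ so that this fraction is at most $\frac12$ for $b$ or more legs. If $n<8b$, part 1 holds by enlarging $C$. Assume $n\ge8b$.

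We cut the tree into pieces. As long as at least $b$ leaves are unassigned, choose a lowest vertex with at least $b$ unassigned leaves below it, and make these leaves a piece. Each piece has between $b$ and $2b$ leaves, so there are at least $n/(4b)$ pieces.

The piece chosen at $v$ is $A(v)$ with the sets $A(w)$ removed, where $w$ runs over the maximal previously chosen vertices below $v$. Each chosen vertex plays the role of $w$ at most once. So at least half of the pieces have the form $A(v)$ or $A(v)\setminus A(w)$. Select $r=\lfloor n/(8b)\rfloor$ such pieces. They leave $n'\ge n/2$ legs uncovered.

By (F2), each selected piece has spin at most $2K$ on the range of $P_\tau^K$. That range therefore lies in $(W\otimes V_L^{\otimes n'})^{\mathrm{SU}(2)}$, where $W$ is a representation of dimension at most $2^{-r}d^{\,n-n'}$. Bounding the character of $W$ by its dimension and using Lemma 4.1,

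$$\operatorname{rank}P_\tau^K\le2^{-r}d^{\,n}h(n')\le C2^{-r}\dim\mathcal I.$$

This proves part 1.

For part 2, let $g$ be a standard complex Gaussian vector in $\mathcal I$, and let $R$ be the largest rank of any $P_\tau^K$. There are $(2n-3)!!\le n^n$ templates, and each satisfies $\mathbb E\exp(\|P_\tau^Kg\|^2/2)\le2^R$. By Jensen's inequality,

$$\mathbb E\max_\tau\|P_\tau^Kg\|^2\le2(R+n\log n).$$

Since $\mathbb E\|g\|^2=\dim\mathcal I$, some unit vector $f$ satisfies

$$\max_\tau\|P_\tau^Kf\|^2\le\frac{2(R+n\log n)}{\dim\mathcal I}.$$

Lemma 4.1 gives $\dim\mathcal I\ge c\,3^nn^{-3/2}$. As $K\ge L$, the term involving $n\log n$ is at most $Ce^{-n}\le Ce^{-nL^2/K^2}$. Part 1 bounds the term involving $R$.

Finally, if $\|f-\sum_\tau f_\tau\|\le\frac12$, then

$$\tfrac12\le\Big|\Big\langle f,\sum_\tau f_\tau\Big\rangle\Big|\le\max_\tau\|P_\tau^Kf\|\sum_\tau\|f_\tau\|,$$

which gives the bound on the weights. ∎

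Corollary 4 follows from Theorem 2 and part 1 of Theorem 3, since the ranks of a spanning family of templates must add up to at least $\dim\mathcal I$. For its last two assertions, cutoffs below $C_0L$ are covered by the monotonicity of $N(n,L,K)$ in $K$.
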